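\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{standingassumption}{Standing Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ric}{\mathcal{R}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{blockdiag}

\title{\LARGE\bf The minimal dimension of a local observer\\ for nonlinear systems near an invariant manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many states are needed to estimate the full state of a smooth discrete-time nonlinear system under small disturbances. The system operates near a compact, exponentially attracting invariant manifold, such as the steady-state manifold created by a signal generator. We assume invertible dynamics on the manifold, transverse controllability, and a stable steady-state Kalman filter for the linearization. For every $\gamma>1$, we find the least dimension of a smooth observer, with state on a manifold, whose local worst-case error is below $\gamma$ times that of this filter in every direction. The answer is the least rank of a vector bundle in an explicit static problem. It lies between an eigenvalue count $k$ and $k+d$, where $d$ is the dimension of the invariant manifold. It equals $k$ under a spectral gap or when $d\le1$, but a topological obstruction can raise it to $k+\lfloor d/2\rfloor$.
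\end{abstract}

\section{Introduction}

Monitoring and feedback often require an estimate of a state with many components, computed on a device that can only update a few variables. This is plausible when the system spends its time near a low-dimensional set, as does a stable plant driven by a periodic or quasi-periodic input.

Shakib, Khalil and Postoyan \cite{skp} turned this observation into a design for stable linear systems. Using moment matching \cite{astolfi}, they build an observer with as many states as the signal generator that models the input. Its error vanishes asymptotically for generated inputs and is input-to-state stable with respect to the input mismatch. They list nonlinear plants as future work. Their analysis also leaves open how accurate an observer of a given dimension can be.

Other results address parts of this question. Classical reduced-order observers save as many states as there are outputs, in the linear \cite{luenberger} and nonlinear \cite{sanfelice,yi} cases. Minimum-order functional observers \cite{fernando} reconstruct selected functionals of a linear plant. Observer reduction \cite{sadamoto} gives upper bounds on the error. Optimal linear filters of fixed order are described by coupled necessary conditions \cite{bernstein} or rank-constrained matrix inequalities \cite{grigoriadis}. For one static linear Gaussian problem, the optimal compression is given by generalized eigenvalues of the prior and posterior covariances \cite{spantini}. A recursive filter must compress at every step, however, and the losses propagate \cite{pfortner}. For nonlinear plants, \cite{galimberti} trains an observer to imitate a locally optimal filter. To our knowledge, no earlier work gives the least dimension at which a nonlinear observer reaches a prescribed accuracy.

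We solve this problem near an attracting invariant manifold $M$ of dimension $d$, for accuracies specified relative to the Kalman filter. Two matrices are attached to each point of $M$. The first, $Z$, measures the disturbance energy needed to push the state off $M$. The second, $Y$, is the Kalman error covariance of the linearization. Theorem~\ref{th:main} states that a loss factor below $\gamma>1$ is achievable with $\nu$ states if and only if there is a continuous family of linear maps, with values in a vector bundle of rank $\nu$, on whose kernels $\gamma^{-2}Y^{-1}-Z$ is negative definite.

This condition is static, so updating the estimate recursively costs no additional state. Continuity over $M$ can cost additional states, and Theorem~\ref{th:count} shows that their number is of order $d$ in the worst case. With exactly $d$ states, the nonlinear counterpart of the observer of \cite{skp} is optimal for a suitable gain, and Corollary~\ref{cor:moment} gives its best loss factor.

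The results are local and in discrete time, whereas those of \cite{skp} are global and in continuous time. They require the two standing assumptions below. The observer state may lie on any manifold and is initialized smoothly from a guess on $M$. The dynamics on $M$ can be any diffeomorphism, including a chaotic one.

Section~\ref{s:problem} formulates the problem and Section~\ref{s:prelim} introduces $Z$ and $Y$. Section~\ref{s:main} contains the theorems, Section~\ref{s:example} solves an example in closed form, and Section~\ref{s:concl} concludes.

\medskip\noindent\textbf{Notation:} A \emph{field} is a continuous matrix-valued function on $M$. The relations $\preceq$ and $\prec$ between symmetric fields hold pointwise. We write $X[\zeta]:=\zeta^\top X\zeta$, $|X|:=(X^\top X)^{1/2}$ and, for symmetric $X$, $X_+:=(|X|+X)/2$. The pseudo-inverse is $X^\dagger$, and $\|\cdot\|$ is the Euclidean or induced norm. The tangent bundle of $M$ is $TM$, its exponential map is $\exp$, and $p(\theta)$ is the orthogonal projector onto $(T_\theta M)^\perp$. We use standard facts on bundles and transversality from \cite{hirsch,milnor}.

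\section{Problem statement}\label{s:problem}

Consider the system
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,w_t),\qquad y_t=h(x_t)+v_t,
\end{equation}
with $f,h$ of class $C^\infty$ and $x_t\in\RR^n$. Some coordinates of $x$ may be angles, whose differences are taken in $(-\pi,\pi]$. The disturbance $\eta_t:=(w_t,v_{t+1})$ is unknown.

Let $M$ be a compact $C^\infty$ submanifold of dimension $d$, without boundary, on which $f(\cdot,0)$ restricts to a diffeomorphism $\varphi:M\to M$. In the motivating case, $x=(z,\omega)$ collects the states of a plant and of a signal generator. Then $M$ is the graph of the steady-state map $\omega\mapsto z$, which defines the nonlinear moment of \cite{astolfi}. The input mismatch and the drift of the generator are components of $w$. A measured input can be included in $x$ and $y$.

For $\theta\in M$, let
\[
A:=\partial_xf(\theta,0),\quad B:=\partial_wf(\theta,0),\quad C:=\partial_xh(\theta).
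\]
We write $X^+:=X\circ\varphi$ for any field $X$, and $A_t(\theta):=A(\varphi^{t-1}\theta)\cdots A(\theta)$ with $A_0:=I$. Invariance of $M$ gives $p^+A=p^+Ap$.

\begin{standingassumption}[SA1]
The matrices $p(\varphi^t\theta)A_t(\theta)$ tend to zero exponentially, uniformly on $M$. The transverse controllability Gramian, i.e., the field $P$ that solves
\begin{equation}\label{eq:P}
P^+=p^+(APA^\top+BB^\top)p^+,
\end{equation}
has rank $n-d$ everywhere. \hfill$\Box$
\end{standingassumption}

By the first part of SA1, $P$ is the sum of a uniformly convergent series.

An \emph{observer of dimension $\nu$} consists of a $\nu$-dimensional manifold $\Xi$ and $C^1$ maps $g,\psi,\iota$, with
\begin{equation}\label{eq:general}
\xi_{t+1}=g(\xi_t,y_{t+1}),\quad \hat x_t=\psi(\xi_t),\quad \xi_0=\iota(\theta).
\end{equation}
Here $\xi_t\in\Xi$, and $\theta\in M$ is an initial guess. Accuracy is specified by a field $W\succ0$, which we extend off $M$ in any continuous, positive definite way.

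\begin{definition}\label{def:guarantee}
The observer \emph{guarantees $W$} if there are $\kappa,\rho\in(0,1)$ and $c,\varepsilon_0>0$ such that
\begin{multline}\label{eq:guarantee}
W(x_t)[x_t-\hat x_t]\le c\rho^t\|x_0-\theta\|^2\\
+\kappa\sum_{i=0}^{t-1}\rho^{t-1-i}\|\eta_i\|^2
\end{multline}
for all $t\ge0$ and $\theta\in M$, whenever $\|x_0-\theta\|\le\varepsilon_0$ and $\sup_i\|\eta_i\|\le\varepsilon_0$. \hfill$\Box$
\end{definition}

Thus the error is locally exponentially input-to-state stable, and its energy-to-peak gain in the norm $W$ is less than one. We seek the least $\nu$ for which this is possible.

\section{Preliminaries on Riccati maps\\ and encoders}\label{s:prelim}

\subsection{Information with and without measurements}

Let $Z:=P^\dagger$. This is a field with kernel $TM$. The matrix $A$ maps $T_\theta M$ onto $T_{\varphi\theta}M$, so SA1 implies that $[A\ B]$ is onto. In the constraint $A\delta+Bw=\delta'$, the tangential part of $\delta'$ can be matched without changing $Z[\delta]$. The least-norm formula and \eqref{eq:P} therefore give
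\begin{equation}\label{eq:Z}
Z^+[\delta']=\min_{A\delta+Bw=\delta'}\big(Z[\delta]+\|w\|^2\big).
\end{equation}

For a field $X\succeq0$, define $\Ric(X)$ by
\[
\Ric(X)^+[\delta']:=\|C^+\delta'\|^2+\min_{A\delta+Bw=\delta'}\big(X[\delta]+\|w\|^2\big).
\]
This formula shows that $\Ric$ is monotone and concave, and that $\Ric(cX)\preceq c\Ric(X)$ for $c\ge1$. By \eqref{eq:Z},
\begin{equation}\label{eq:RZ}
\Ric(Z)=Z+C^\top C\succeq Z.
\end{equation}
For $X\succ0$, we obtain the information form of the Kalman recursion,
\[
\Ric(X)^+=(AX^{-1}A^\top+BB^\top)^{-1}+(C^\top C)^+,
\]
so $\Ric(X)$ is again a field. For a gain $K$, let $A_K:=(I-KC^+)A$ and $B_K:=[(I-KC^+)B\ \ {-K}]$. The usual completion of squares gives
\begin{equation}\label{eq:joseph}
(\Ric(X)^+)^{-1}\preceq A_KX^{-1}A_K^\top+B_KB_K^\top,
\end{equation}
with equality for the Kalman gain.

\begin{standingassumption}[SA2]
There is a field $Y\succ0$ with $\Ric(Y^{-1})=Y^{-1}$. For $K=(YC^\top)^+$, the products of $A_K$ along orbits of $\varphi$ tend to zero exponentially, uniformly on $M$. \hfill$\Box$
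\end{standingassumption}

SA2 is the standard conclusion of uniform complete controllability and observability of the linearization \cite{jazwinski}. The errors of this Kalman filter under disturbances of unit energy fill, up to closure, the ellipsoid $Y^{-1}[e]\le1$. Guaranteeing $W=\gamma^{-2}Y^{-1}$ thus means losing a factor less than $\gamma$ in every direction.

We also allow other specifications. A field $W\succ0$ is a \emph{certificate} if $W\prec\Ric(W)$. By \eqref{eq:joseph}, this means that $W[e]$ is a strict storage function, with supply $\|\eta\|^2$, for the linearized error of some full-order observer.

\subsection{Encoders}

\begin{definition}\label{def:index}
An \emph{encoder} is a continuous family of linear maps $T(\theta):\RR^n\to E_\theta$, where $E$ is a real vector bundle over $M$. It is \emph{admissible} for a symmetric field $\Sigma$ if $\Sigma(\theta)$ is negative definite on $\ker T(\theta)$ for every $\theta$. The least rank of $E$ over all admissible encoders is denoted by $\ind(\Sigma)$. \hfill$\Box$
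\end{definition}

The rank of $T(\theta)$ may vary with $\theta$. The pairs $(\theta,\zeta)$ with $\|\zeta\|=1$ and $T(\theta)\zeta=0$ form a compact set, so admissibility persists under small uniform perturbations of $\Sigma$. We equip $E$ with a continuous inner product.

\section{Main results}\label{s:main}

We first describe the observer, then show that it reaches the least possible dimension. The last two subsections construct its encoder and evaluate that dimension.

\subsection{The observer and a sufficient condition}

Let $N\subset M\times\RR^\ell$ be a smooth vector bundle of rank $\nu-d$, with orthogonal projectors $q(\theta)$. The observer state is a point $(m,s)$ of $N$, so it has dimension $\nu$. The dynamics are
\begin{equation}\label{eq:observer}
\begin{aligned}
(b^1_t,b^2_t)&=F(m_t)s_t+G(m_t)\big(y_{t+1}-h(\varphi m_t)\big),\\
m_{t+1}&=\exp_{\varphi m_t}(b^1_t),\qquad s_{t+1}=q(m_{t+1})b^2_t,\\
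\hat x_t&=m_t+\Pi(m_t)s_t,
\end{aligned}
\end{equation}
with $(m_0,s_0)=(\theta,0)$. The linear maps $F(m)$ and $G(m)$ take values in $T_{\varphi m}M\oplus N_{\varphi m}$. The variable $m$ tracks the steady state, and $s$ stores information about the deviation from it. The next result is proved in the appendix.

\begin{proposition}\label{prop:realize}
Let $W\succ0$ be a field, $T$ an encoder into a bundle of rank $\nu$, and $J:=T^\top T$. Suppose that, for some $\lambda\in(0,1)$,
\begin{equation}\label{eq:J}
Z+J\succ W,\qquad J\preceq\lambda\big(\Ric(Z+J)-Z\big).
\end{equation}
Then there are $N$ and smooth $F,G,\Pi$ such that \eqref{eq:observer} has dimension $\nu$ and guarantees $W$. \hfill$\Box$
\end{proposition}

The field $J$ represents the information stored by the observer. The first inequality in \eqref{eq:J} says that it suffices for the required accuracy. The second says that it can be renewed from the previous observer state and the new measurement.

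\subsection{The minimal dimension}

\begin{theorem}\label{th:main}
Under SA1 and SA2, let $W=\gamma^{-2}Y^{-1}$ with $\gamma>1$, or let $W$ be a certificate. The least dimension of an observer \eqref{eq:general} that guarantees $W$ is
\[
\nu^\star=\ind(W-Z).
\]
It is attained by an observer of the form \eqref{eq:observer}. \hfill$\Box$
\end{theorem}

\begin{proof}
\emph{Lower bound.} Suppose that an observer of dimension $\nu$ guarantees $W$. Fix $t$, and take $x_0=\theta\in M$, $\xi_0=\iota(\theta)$ and $v=0$. Then $x_t$ and $\xi_t$ are $C^1$ functions of $\theta$ and $\mathbf w=(w_0,\dots,w_{t-1})$. Write their derivatives at $(\theta,0)$ in the direction $(a,\mathbf w)$, where $a\in T_\theta M$, as
\[
A_ta+\Lambda\mathbf w\qquad\text{and}\qquad\Gamma(a,\mathbf w).
\]
The second lies in the tangent space of $\Xi$ at $\xi_t(\theta,0)$, which we call $E_{\varphi^t\theta}$. These spaces form a bundle $E$ of rank $\nu$ over $M$, being a pullback of $T\Xi$.

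By \eqref{eq:guarantee}, the error vanishes when $\mathbf w=0$. Expanding \eqref{eq:guarantee} at $(\theta,0)$ gives
\begin{equation}\label{eq:lin}
\Gamma(a,\mathbf w)=0\ \Rightarrow\ W[A_ta+\Lambda\mathbf w]\le\kappa\|\mathbf w\|^2.
\end{equation}
Here and below, $W$, $Z$ and $p$ are evaluated at $\varphi^t\theta$.

The field $P_t:=p\Lambda\Lambda^\top p$ is a partial sum of the series for $P$. Fix $\kappa'\in(\kappa,1)$. By SA1, we can choose $t$ so that $P_t$ has rank $n-d$ and $\kappa P_t^\dagger\preceq\kappa'Z$ on all of $M$. For $\zeta\in\RR^n$, set $\mathbf w(\zeta):=\Lambda^\top P_t^\dagger\zeta$. Then
\[
\|\mathbf w(\zeta)\|^2=P_t^\dagger[\zeta],\qquad p\Lambda\mathbf w(\zeta)=p\zeta.
\]
Hence there is a unique $a(\zeta)\in T_\theta M$ with $A_ta(\zeta)+\Lambda\mathbf w(\zeta)=\zeta$.

The formula $T\zeta:=\Gamma(a(\zeta),\mathbf w(\zeta))$ defines an encoder into $E$. If $T\zeta=0$ and $\zeta\ne0$, then \eqref{eq:lin} gives $0<W[\zeta]\le\kappa'Z[\zeta]$, and so $(W-Z)[\zeta]<0$. Therefore $\nu\ge\ind(W-Z)$.

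\emph{Upper bound.} We claim that there are certificates $W_1\succ W$ arbitrarily close to $W$. If $W$ is a certificate, take $W_1=\beta W$ with $\beta>1$ close to one. Otherwise, let $K$ be the gain in SA2, and let the field $P_K\succ0$ solve $P_K^+=A_KP_KA_K^\top+I$. Set
\[
W_1^{-1}:=\gamma_1^2Y+\varepsilon P_K,\qquad 1<\gamma_1<\gamma.
\]
Since $Y^+=A_KYA_K^\top+B_KB_K^\top$, inequality \eqref{eq:joseph} gives $\Ric(W_1)^{-1}\preceq W_1^{-1}-\varepsilon I$. Taking $\gamma_1$ close to $\gamma$ and then $\varepsilon>0$ small proves the claim.

Let $T_0$ be admissible for $W-Z$, with a bundle of rank $\ind(W-Z)$. Choose $W_1$ so close to $W$ that $T_0$ is admissible for $W_1-Z$. Proposition~\ref{prop:design} below, applied to $W_1$, gives an encoder into the same bundle that satisfies \eqref{eq:J}. Proposition~\ref{prop:realize} then provides the observer.
\end{proof}

\begin{remark}
The proof of the lower bound applies to every field $W\succ0$ and only uses \eqref{eq:guarantee} with $\rho=1$. It is unchanged if $g$ and $\psi$ depend on time, or if $g$ reads the entire state $x$. For the specifications in Theorem~\ref{th:main}, neither advantage saves a state. \hfill$\Box$
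\end{remark}

\subsection{Systematic design of a recursive encoder}

An admissible encoder need not be compatible with the dynamics. The following result corrects this without enlarging the bundle. The difficulty is that the inertia of $W-Z$ may change over $M$, while the stored information must remain a continuous function of the current point alone.

\begin{proposition}\label{prop:design}
Let $W$ be a certificate, and let $T_0$ be an encoder into $E$ that is admissible for $W-Z$. There are $\lambda\in(0,1)$ and an encoder $T$ into $E$ such that $J:=T^\top T$ satisfies $Z+J\succeq W$ and $J\preceq\lambda(\Ric(Z+J)-Z)$. \hfill$\Box$
\end{proposition}

The proof uses the contraction of Riccati maps \cite{bougerol}, here in Thompson's metric \cite{thompson}, and Newton's iteration for the matrix sign function \cite{higham}. Fixed points and indefinite forms play a related role in Hankel-norm approximation \cite{glover,treil}.

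\begin{proof}
Let $\Sigma:=W-Z$. Since $W$ is a certificate, there are $\lambda\in(0,1)$ and $\alpha>0$ such that
\begin{equation}\label{eq:margin}
\lambda(\Ric(W)-Z)-\Sigma\succeq\alpha I.
\end{equation}

\emph{Step 1: propagation.} For fields $H\succeq0$, define
\[
\Omega(H):=2\lambda\Big(\Ric\big(\tfrac12(H+W+Z)\big)-Z\Big)-\Sigma.
\]
This map is monotone and concave. Concavity of $\Ric$, \eqref{eq:RZ} and \eqref{eq:margin} give
\begin{equation}\label{eq:Omega0}
\Omega(0)\succeq\lambda\big(\Ric(W)+\Ric(Z)-2Z\big)-\Sigma\succeq\alpha I.
\end{equation}
If $H\succeq\pm\Sigma$, then $\frac12(H+W+Z)$ dominates both $W$ and $Z$. In that case, \eqref{eq:margin} and \eqref{eq:RZ} give $\Omega(H)\succeq\pm\Sigma$.

Choose $c\ge1$ such that $cY^{-1}$ dominates $W$ and $Z$, and let $\bar H:=2cY^{-1}-W-Z$. Then $\bar H\succeq\pm\Sigma$. Since $\Ric(cY^{-1})\preceq cY^{-1}$, we also have $\alpha I\preceq\Omega(\bar H)\preceq\bar H$.

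\emph{Step 2: compression.} For $H\succ0$, define
\[
\Psi(H):=H^{1/2}\big|H^{-1/2}\Sigma H^{-1/2}\big|H^{1/2}.
\]
This field satisfies $\Psi(H)\succeq\pm\Sigma$, and $\Psi(H)\preceq H$ whenever $H\succeq\pm\Sigma$.

For $\sigma\ge1$, write $H_1\sim_\sigma H_2$ if $\sigma^{-1}H_2\preceq H_1\preceq\sigma H_2$. We claim that
\begin{equation}\label{eq:nonexp}
H_1\sim_\sigma H_2\ \Rightarrow\ \Psi(H_1)\sim_\sigma\Psi(H_2).
\end{equation}
Indeed, the map $H\mapsto\frac12(H+\Sigma H^{-1}\Sigma)$ preserves positive definiteness and the relation $\sim_\sigma$. Its iterates from $H$ converge pointwise to $\Psi(H)$. To see this, reduce $H$ to $I$ and $\Sigma$ to diagonal form by a congruence. For each diagonal entry $\mu$, the iteration becomes $u\mapsto\frac12(u+\mu^2/u)$, which converges to $|\mu|$, also when $\mu=0$.

\emph{Step 3: a continuous fixed point.} Let $\mathcal H$ be the set of fields $H$ with $H\succeq\pm\Sigma$ and $\alpha I\preceq H\preceq\bar H$. It contains $\bar H$ and is complete for the metric $\inf\{\log\sigma:H_1\sim_\sigma H_2\}$. By Steps 1 and 2, $\Omega\circ\Psi$ maps $\mathcal H$ into itself.

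Fix $\tau\in(0,1)$ with $\tau\bar H\preceq\alpha I$. Let $H_1\sim_\sigma H_2$ in $\mathcal H$, and put $\Psi_i:=\Psi(H_i)$. By \eqref{eq:nonexp}, monotonicity, concavity and \eqref{eq:Omega0},
\begin{align*}
\Omega(\Psi_1)&\succeq\sigma^{-1}\Omega(\Psi_2)+(1-\sigma^{-1})\Omega(0)\\
&\succeq\big((1-\tau)\sigma^{-1}+\tau\big)\Omega(\Psi_2)\\
&\succeq\sigma^{-(1-\tau)}\Omega(\Psi_2).
\end{align*}
The last line uses the weighted inequality of arithmetic and geometric means. By symmetry, $\Omega\circ\Psi$ is a contraction with ratio $1-\tau$. Let $H\in\mathcal H$ be its fixed point, and set
\[
J:=\tfrac12(\Psi(H)+\Sigma).
\]
Then $J\succeq0$ and $J\succeq\Sigma$. Moreover, $H=\Omega(\Psi(H))$ gives
\[
J\preceq\tfrac12(H+\Sigma)=\lambda\big(\Ric(Z+J)-Z\big).
\]

\emph{Step 4: factorization through $E$.} Define
\[
S:=\big((H^{-1/2}\Sigma H^{-1/2})_+\big)^{1/2},\quad X:=T_0H^{-1/2}S,
\]
so that $J=H^{1/2}S^2H^{1/2}$. The form $\Sigma$ is nonnegative on the range of $H^{-1/2}S$. By admissibility and compactness, $\|T_0\zeta\|$ is bounded away from zero over all unit vectors with $\Sigma[\zeta]\ge0$, uniformly on $M$. Hence, for some $c_1>0$,
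\begin{equation}\label{eq:SX}
\|S\zeta\|\le c_1\|X\zeta\|\qquad\text{for all }\theta,\zeta.
\end{equation}
In particular, $\ker X=\ker S$. Let $X=U|X|$ be the polar decomposition in which $U^\top U$ is the projector onto the range of $S$. Then $T:=USH^{1/2}$ satisfies $T^\top T=J$.

The factor $U$ may be discontinuous, but $US$ is continuous. Indeed, for $\varepsilon>0$,
\[
US-X(|X|+\varepsilon I)^{-1}S=\varepsilon U(|X|+\varepsilon I)^{-1}S.
\]
By \eqref{eq:SX}, $\|S(|X|+\varepsilon I)^{-1}\|\le c_1$, so the right-hand side has norm at most $c_1\varepsilon$. Thus $US$ is a uniform limit of continuous maps, and $T$ is an encoder.
\end{proof}

\subsection{When counting eigenvalues is enough}

Let $\mu_1(\theta)\le\dots\le\mu_n(\theta)$ be the eigenvalues of $W^{-1}Z$. Exactly $d$ of them vanish. Define
\[
k:=\max_{\theta\in M}\#\{i:\mu_i(\theta)\le1\},
\]
which is the largest number of nonnegative eigenvalues of $W-Z$. The field $J$ in Step 3 has rank at most $k$ at every point. Only its continuous factorization can require more states.

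\begin{theorem}\label{th:count}
In the setting of Theorem~\ref{th:main}, the following hold.
\begin{enumerate}
\item[(i)] $k\le\nu^\star\le\min\{n,k+d\}$.
\item[(ii)] $\nu^\star=k$ if $d\le1$, or if $k<n$ and $\mu_k<\mu_{k+1}$ on $M$.
\item[(iii)] For every $d\ge2$ and $\gamma>1$, there is a system satisfying SA1 and SA2 for which $W=\gamma^{-2}Y^{-1}$ gives $k=d+1$ and $\nu^\star=n=k+\lfloor d/2\rfloor$. \hfill$\Box$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Sigma:=W-Z$.

(i) An admissible encoder is injective on every subspace where $\Sigma$ is nonnegative, so $\nu^\star\ge k$. The identity is admissible, so $\nu^\star\le n$.

For the last bound, take a smooth $\Sigma'\succ\Sigma$ close enough to $\Sigma$ to have at most $k$ nonnegative eigenvalues. Cover $M$ by finitely many open sets $O_i$, with numbers $\tau_i>0$, such that on $O_i$ no eigenvalue of $\Sigma'$ equals $-\tau_i$ and at most $k$ exceed it. The eigenspaces above $-\tau_i$ form a smooth bundle over $O_i$, whose unit sphere bundle has dimension less than $k+d$. By parametric transversality, almost every constant $T_1\in\RR^{(k+d)\times n}$ has no zero on any of these sphere bundles. With $\tau:=\min_i\tau_i$, the encoder $T_1(\Sigma'+\tau I)_+$ then has the same kernel as $(\Sigma'+\tau I)_+$. It is therefore admissible.

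(ii) Under the gap condition, the first $k$ eigenvectors of $W^{-1}Z$ span a continuous bundle. The $W$-orthogonal projector onto it is admissible, because $\mu_{k+1}>1$ on $M$.

The case $d=0$ follows from (i). If $d=1$, divide $M$ into closed arcs, on each of which $\Sigma$ is negative definite on a fixed subspace of dimension $n-k$. At a common endpoint, the negative definite subspaces of this dimension form a path-connected set. Indeed, shrinking their components in the nonnegative eigenspace deforms them into a Grassmannian of the negative eigenspace. A connecting path stays negative definite at nearby points, so it can be inserted along a short arc. This gives a continuous negative definite subbundle of rank $n-k$, whose quotient map is admissible.

(iii) Consider, with $d$ angles $\omega$ and a constant $\bar\omega$,
\begin{equation}\label{eq:example}
\begin{gathered}
\omega_{t+1}=\omega_t+\bar\omega+w^1_t,\qquad z_{t+1}=w^2_t,\\
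y_t=(\cos\omega_t,\ \sin\omega_t,\ \Theta(\omega_t)z_t)+v_t,
\end{gathered}
\end{equation}
where $\Theta$ is smooth and the trigonometric functions act componentwise. Let $M$ be the torus $\{z=0\}$, and $c_0:=(1+\sqrt5)/2$. Substitution shows that SA1 and SA2 hold with
\begin{equation}\label{eq:exYZ}
\begin{aligned}
Z&=\diag(0,I),\\
Y^{-1}&=\diag(c_0I,\ I+\Theta^\top\Theta),
\end{aligned}
\end{equation}
and $A_K=\diag((1-c_0^{-1})I,0)$.

Let $j:=\lfloor d/2\rfloor$ and $z\in\RR^{j+1}$. By Whitney's theorem, the projective space $\RR\mathrm P^j$ embeds in $\RR^{2j}$, and hence in an open ball of $M$. On this copy of $\RR\mathrm P^j$, let $\Theta$ be $\gamma$ times the projector onto the tautological line $L\subset\RR^{j+1}$. Extend $\Theta$ to $M$ by a tubular retraction and a cutoff function. Its rank is at most one everywhere, so $k=d+1$.

Over $\RR\mathrm P^j$, the form $\Sigma$ is positive definite on $TM\oplus L$. An admissible encoder thus gives $E\cong TM\oplus L\oplus E'$ there, for some bundle $E'$. Both $E$ and $TM$ are trivial over the ball. The total Stiefel--Whitney class of $E'$ is therefore
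\[
(1+a)^{-1}=1+a+\dots+a^j,
\]
where $a$ generates $H^1(\RR\mathrm P^j;\mathbb Z_2)$ \cite[Sec.~4]{milnor}. Since $a^j\ne0$, the rank of $E'$ is at least $j$. Hence $\nu^\star\ge d+1+j=n$.
\end{proof}

When $\nu=d$, the observer \eqref{eq:observer} reduces to
\begin{equation}\label{eq:moment}
\hat x_{t+1}=\exp_{\varphi\hat x_t}\!\big(G(\hat x_t)(y_{t+1}-h(\varphi\hat x_t))\big).
\end{equation}
In the motivating case, it runs a corrected copy of the generator and reports the corresponding steady state, as the observer of \cite{skp} does for linear plants.

\begin{corollary}\label{cor:moment}
Let $n>d$ and $\gamma>1$. Let $\mu_\star$ be the minimum over $M$ of the smallest positive eigenvalue of $YZ$. An observer of dimension $d$ can guarantee $\gamma^{-2}Y^{-1}$ if and only if $\gamma>\mu_\star^{-1/2}$. In that case, \eqref{eq:moment} does so for a suitable $G$. \hfill$\Box$
\end{corollary}

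\begin{proof}
The inequality is equivalent to $k=d$. Since $0=\mu_d<\mu_{d+1}$ on $M$, the claim follows from Theorems~\ref{th:main} and~\ref{th:count}.
\end{proof}

\section{Example}\label{s:example}

Two frequencies already produce the obstruction. Consider \eqref{eq:example} with $d=2$, $z\in\RR^2$, $W=\gamma^{-2}Y^{-1}$ and
\[
\Theta(\omega)=\begin{bmatrix}1+\sin\omega_1&\sin\omega_2\\ \sin\omega_2&1-\sin\omega_1\end{bmatrix}.
\]
The eigenvalues of $\Theta$ are $1\pm r$, where
\[
r:=(\sin^2\omega_1+\sin^2\omega_2)^{1/2}\in[0,\sqrt2].
\]
By \eqref{eq:exYZ}, the $z$-block of $W-Z$ has eigenvalues $\gamma^{-2}(1+(1\pm r)^2)-1$. The resulting dimensions are as follows.

\begin{center}
\begin{tabular}{c|c|c}
range of $\gamma^2$ & count $k$ & minimal dimension $\nu^\star$\\\hline
$(1,2]$ & 4 & 4\\
$(2,5]$ & 3 & 4\\
$(5,4+2\sqrt2]$ & 3 & 3\\
$(4+2\sqrt2,\infty)$ & 2 & 2
\end{tabular}
\end{center}

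The first and last rows follow from Theorem~\ref{th:count}.

For the second row, consider the boundary of the square $[-\pi/2,\pi/2]^2$, where $r\ge1$. On this loop, $W-Z$ is nonnegative on $TM\oplus L$, where $L$ is the upper eigenline of $\Theta$. The vector $(\sin\omega_1,\sin\omega_2)$ winds once around the origin, so $L$ turns by $\pi$. This is the familiar sign change around a conical eigenvalue crossing \cite{herzberg}, and it makes $TM\oplus L$ non-orientable. An admissible encoder into a bundle of rank three would identify $TM\oplus L$ with a bundle that is trivial over the square, which is impossible.

For the third row, the set where the $z$-block is not negative definite is a compact subset of $\{r>1\}$. It lies in the four open squares where both sines are nonzero. There, the lower eigenline has a continuous real-valued angle. Extend this angle from the compact set to the torus by Tietze's theorem. The resulting line field is negative definite everywhere, so $\nu^\star\le3$.

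The infimal loss factor with three states is thus $\sqrt5$, while the eigenvalue count predicts $\sqrt2$. It is determined by the saddle value $r=1$ of the upper eigenvalue.

\section{Conclusions}\label{s:concl}

Under SA1 and SA2, the least dimension of a smooth local observer that loses a factor less than $\gamma>1$ against the Kalman filter is $\ind(\gamma^{-2}Y^{-1}-Z)$. A contraction turns any admissible static encoder into a recursive one with the same number of states. This number is an eigenvalue count up to a topological correction of at most $d$, and the correction can reach $\lfloor d/2\rfloor$.

The count concerns the variables updated online, and does not include the storage of the maps $F,G,\Pi$. Large disturbances, continuous-time observers and specifications $W$ outside Theorem~\ref{th:main} are not settled here.

\appendix
\section*{Proof of Proposition~\ref{prop:realize}}

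\emph{One step of the linearization.} Fix $\theta$. For $\delta'\in\RR^n$, $\xi\in E_\theta$ and an output value $y$, let $Q(\delta',\xi,y)$ be the minimum of
\[
Z[\delta]+\|T\delta-\xi\|^2+\|\eta\|^2
\]
over $\delta$ and $\eta=(w,v)$, subject to
\begin{equation}\label{eq:linsys}
\delta'=A\delta+Bw,\qquad y=C^+\delta'+v.
\end{equation}
By \eqref{eq:Z}, the quadratic form $Q-Z^+[\delta']$ is nonnegative. It can therefore be written as $\|L_1\delta'-L_2\xi-L_3y\|^2$. Setting $\xi=0$ and $y=0$ gives $L_1^\top L_1=(\Ric(Z+J)-Z)^+$. By \eqref{eq:J}, $T^+=L_0L_1$ for some $L_0$ with $\|L_0\|^2\le\lambda$. With $\xi':=L_0L_2\xi+L_0L_3y$, we obtain, under \eqref{eq:linsys},
\begin{multline}\label{eq:onestep}
Z^+[\delta']+\lambda^{-1}\|T^+\delta'-\xi'\|^2\\
\le Z[\delta]+\|T\delta-\xi\|^2+\|\eta\|^2.
\end{multline}

\emph{A strict storage function.} Choose $1<\beta_1<\beta_2$ with $Z+J\succ\beta_2W$. Define the field $\Delta$ by
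\[
\Delta[\delta]:=\sum_{t\ge0}\|p(\varphi^t\theta)A_t(\theta)\delta\|^2.
\]
By SA1, $\Delta[\delta]$ is at most a constant times $\|p\delta\|^2$. Also, $\Delta^+[A\delta]=\Delta[\delta]-\|p\delta\|^2$. Young's inequality then gives, for some $c_2>0$,
\[
\Delta^+[\delta']\le\Delta[\delta]-\tfrac12\|p\delta\|^2+c_2\|w\|^2.
\]
Take $\varepsilon>0$ with $1+c_2\varepsilon<\beta_1$, and set
\[
V_\theta(\delta,\xi):=Z[\delta]+\lambda^{-1}\|T\delta-\xi\|^2+\varepsilon\Delta[\delta].
\]
By \eqref{eq:onestep}, the increment of $V$ is at most
\[
(1+c_2\varepsilon)\|\eta\|^2-(\lambda^{-1}-1)\|T\delta-\xi\|^2-\tfrac\varepsilon2\|p\delta\|^2.
\]
Since $V$ is at most a constant times $\|p\delta\|^2+\|T\delta-\xi\|^2$, there is $\rho_0\in(0,1)$, independent of $\theta$, such that
\begin{equation}\label{eq:decay}
V_{\varphi\theta}(\delta',\xi')\le\rho_0V_\theta(\delta,\xi)+(1+c_2\varepsilon)\|\eta\|^2.
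\end{equation}

\emph{The state space.} Since $Z+J\succ0$ and $Z$ vanishes on $TM$, the encoder is injective on $TM$. Every continuous vector bundle over $M$ is isomorphic to a smooth subbundle of a trivial bundle. We may thus identify $E$ with $TM\oplus N$, where $N$ is smooth of rank $\nu-d$, so that $Ta=(a,0)$ for $a\in TM$. The inner product of $E$ is carried along. Then
\begin{equation}\label{eq:gauge}
V_\theta(\delta,(a,s))=V_\theta(\delta-a,(0,s)).
\end{equation}
The form $V_\theta(\delta,(0,s))$ is positive definite in $(\delta,s)$. Indeed, if it vanishes, then $\delta\in T_\theta M$ and $(\delta,0)=(0,s)$.

\emph{Smooth coefficients.} Fix $\rho\in(\rho_0,1)$. By \eqref{eq:decay}, at each $\theta$ there are linear maps $F,G$ such that, under \eqref{eq:linsys},
\begin{equation}\label{eq:strict}
V_{\varphi\theta}(\delta',Fs+Gy)<\rho V_\theta(\delta,(0,s))+\beta_1\|\eta\|^2
\end{equation}
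for all $(\delta,s,\eta)\ne0$. This condition is open in $(\theta,F,G)$ and convex in $(F,G)$. A partition of unity gives smooth $F,G$ that satisfy it on all of $M$.

Completing the square in $\delta$ gives
\[
V_\theta(\delta,\xi)\ge(Z+J)\big[\delta-(Z+J)^{-1}T^\top\xi\big].
\]
A sufficiently close smooth approximation $\Pi$ of the map $s\mapsto(Z+J)^{-1}T^\top(0,s)$ therefore satisfies
\begin{equation}\label{eq:decode}
\beta_2W[\delta-\Pi s]<V_\theta(\delta,(0,s)),\qquad(\delta,s)\ne0.
\end{equation}
By compactness, \eqref{eq:strict} and \eqref{eq:decode} hold with uniform quadratic margins.

\emph{The nonlinear error.} Along \eqref{eq:plant} and \eqref{eq:observer}, let
\[
\delta_t:=x_t-m_t,\qquad\mathcal V_t:=V_{m_t}(\delta_t,(0,s_t)),
\]
and let $r:=\|(\delta_t,s_t,\eta_t)\|$. Define $\delta'$ and $y$ by \eqref{eq:linsys} at $\theta=m_t$, with $\delta=\delta_t$ and $\eta=\eta_t$. Taylor expansion gives, uniformly on $M$,
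\begin{align*}
(b^1_t,b^2_t)&=Fs_t+Gy+O(r^2),\\
m_{t+1}&=\varphi m_t+b^1_t+O(r^2),\\
\delta_{t+1}&=\delta'-b^1_t+O(r^2).
\end{align*}
The quadratic forms $(\delta,b)\mapsto V_\theta(\delta,(0,q(\theta)b))$ on $\RR^n\times\RR^\ell$ are uniformly continuous in $\theta$. Together with \eqref{eq:gauge}, this yields
\[
\mathcal V_{t+1}=V_{\varphi m_t}(\delta',Fs_t+Gy)+o(r^2).
\]
The margins in \eqref{eq:strict} and \eqref{eq:decode} absorb this remainder and the difference between $W(x_t)$ and $W(m_t)$. Hence there is $r_0>0$ such that, whenever $r\le r_0$,
\begin{gather*}
\mathcal V_{t+1}\le\rho\mathcal V_t+\beta_1\|\eta_t\|^2,\\
\beta_2W(x_t)[x_t-\hat x_t]\le\mathcal V_t.
\end{gather*}
The quantity $\mathcal V_t$ is uniformly comparable to $\|(\delta_t,s_t)\|^2$, and $(\delta_0,s_0)=(x_0-\theta,0)$. For $\varepsilon_0$ small enough, induction gives $\mathcal V_t\le\mathcal V_0+\beta_1\varepsilon_0^2/(1-\rho)$ and $r\le r_0$ for all $t$. Iterating the first inequality and applying the second proves \eqref{eq:guarantee} with $\kappa=\beta_1/\beta_2<1$. \hfill$\blacksquare$

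\end{document}
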